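# UNDER NONDEGENERATE NOISE, RECURRENT NEURAL NETWORKS ARE UNIVERSAL FOR FINITE DIMENSIONAL FILTERS UP TO LIPSCHITZ CONSTANT ONE, AND NOT BEYOND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recurrent neural network (RNN) is known to approximate an optimal finite dimensional filter over an infinite horizon when the Lipschitz constants of the update and prediction steps satisfy $C_\Psi C_\Phi<1$. We determine how far this inequality can be relaxed, for systems with a continuous sensor and uniform moment bounds.

If the observation noise is nondegenerate, then $C_\Psi C_\Phi\le 1$ suffices, for every bounded, continuous, non-constant activation and with real network parameters. The filter need not forget its past. The constant one is optimal. For every Lipschitz activation and all $\eta,\gamma>0$, we construct a smooth three dimensional system, observed in unit Gaussian noise, whose finite dimensional filter has $C_\Psi C_\Phi\le1+\eta$ and amplifies perturbations by at most $1+\eta n^\gamma$ in $n$ steps. Along a set of times of density one,

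$$\big\|\mathbb E[x_k|Y_k]\big\|\to1,\qquad\text{while}\qquad \liminf\big\|\hat x_{k|k}-\mathbb E[x_k|Y_k]\big\|\ge1$$

for every RNN with that activation, whatever its size and weights. Finally, without observation noise, universality already fails at $C_\Psi C_\Phi=1$.

## 1 INTRODUCTION

An RNN used as a filter applies one approximate update indefinitely, so its errors may accumulate. The paper *Recurrent Neural Networks are Universal Filters*, cited below as [UF], studies this question for the system

$$\begin{cases}x_k=f(x_{k-1})+g(x_{k-1})w_{k-1},\\ y_k=h(x_k)+v_k.\end{cases}\tag{1}$$

Here $y_k\in\mathbb R^m$, and the variables $x_0$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are all independent. The target is $\mu_k:=\mathbb E[x_k|Y_k]$, where $Y_k=(y_1,\dots,y_k)$. Theorem 4 of [UF] approximates $\mu_k$ asymptotically when the optimal filter is finite dimensional and is a strict contraction. Its error bound contains the factor $1/(1-C_\Psi C_\Phi)$. We ask whether the singularity at one belongs to the proof or to the networks.

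Lo (1994) treated finite horizons. Infinite horizon results after [UF] retain some form of forgetting. Chen et al. (2023) assume contraction. Bishop (2022) and Bishop & Bonilla (2023), the closest results to ours, assume stationary inputs and exponential contraction on average. Grigoryeva & Ortega (2018) assume fading memory. Sharan et al. (2018) and Park & Tu (2026) justify short windows without stability, but their criterion is the time-averaged loss in predicting observations, which does not control the estimate of a hidden state. Nondegenerate noise is known to exclude certain pathologies of filters for ergodic signals (van Handel (2009); see van Handel (2012) for the limits of this principle). We use it without ergodicity.

Our **contributions** are as follows. All of them concern systems satisfying Assumptions 1 and 2 below.

- If $R$ is positive definite, RNNs with a bounded, continuous, non-constant activation approximate every finite dimensional filter whose multi-step Lipschitz constants are bounded (Theorem 2). This includes $C_\Psi C_\Phi=1$. The proof shows that such a filter is approximately determined by its first few observations, its last few observations and the time.
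- For each Lipschitz activation, neither a constant $1+\eta$ nor polynomial amplification of any positive degree can be allowed (Theorem 3). The counterexample has an exact finite dimensional sufficient statistic and nondegenerate observation noise.
- The endpoint depends on the noise. For $R=0$ and each Lipschitz activation, there is a counterexample with $C_\Psi C_\Phi=1$ (Theorem 4).

For an activation such as $\tanh$, the classification by $C_\Psi C_\Phi$ is therefore complete:

| | $C_\Psi C_\Phi<1$ | $C_\Psi C_\Phi\le1$ | $C_\Psi C_\Phi\le1+\eta$ |
|---|---|---|---|
| $R$ positive definite | universal [UF] | **universal** | **not universal** |
| $R$ arbitrary | universal [UF] | **not universal** | **not universal** |

## 2 PRELIMINARY: FINITE DIMENSIONAL FILTERS AND THEIR AMPLIFICATION

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$, and $y_{i:j}=(y_i,\dots,y_j)$.

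**Definition 1** (Finite dimensional filter [UF]). *System (1) has a finite dimensional filter if there are statistics $S_{k|k-1}$ and $S_{k|k}$ in a Euclidean space $\mathcal S$ that determine $p(x_k|Y_{k-1})$ and $p(x_k|Y_k)$ respectively, start from a deterministic $S_{0|0}$, and satisfy*

$$S_{k|k-1}=\Phi(S_{k-1|k-1}),\qquad S_{k|k}=\Psi(S_{k|k-1},y_k),\qquad \mu_k=\Gamma(S_{k|k}).$$

Let $C_\Phi$, $C_\Psi$ and $C_\Gamma$ be the Lipschitz constants of these maps in the statistic, with $C_\Psi$ uniform in $y$. Put $S_k=S_{k|k}$ and $T_ys=\Psi(\Phi(s),y)$. For a *word* $\mathbf w=(a_1,\dots,a_n)\in(\mathbb R^m)^n$, let $T_{\mathbf w}=T_{a_n}\circ\dots\circ T_{a_1}$.

**Definition 2** (Amplification). *$L_n$ is the supremum of the Lipschitz constants of $T_{\mathbf w}$ on $\mathcal S$ over all words of length $n$. We set $L_0=1$.*

Thus $L_n\le(C_\Psi C_\Phi)^n$. We use two assumptions.

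**Assumption 1.** *The function $h$ is continuous and $\sup_k\|x_k\|<\infty$.*

**Assumption 2.** *The system has a finite dimensional filter with $\Phi,\Psi$ continuous and $\Gamma$ Lipschitz. The variables $|S_k|^2$ are uniformly integrable.*

The uniform integrability comes from Assumption 3 of [UF]. The moment bound on $x_k$ is stated there for the linear case. Assumption 1 makes the observations tight, as is needed to apply approximation on compact sets.

## 3 THE ARCHITECTURE OF THE RNN BASED FILTER

We use the Bayesian Filter Net of [UF]:

$$\tilde S_k=\tilde\Psi\big(\tilde\Phi(\tilde S_{k-1}),y_k\big),\qquad \hat x_{k|k}=\tilde\Gamma(\tilde S_k).\tag{2}$$

The three maps are finite feedforward networks with activation $\sigma$. Their widths, their depths and the dimension of $\tilde S_k$ are arbitrary. The weights and the deterministic initial state $\tilde S_0$ may be any real numbers. We call (2) a *$\sigma$-RNN*.

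**Theorem 1** (Theorem 2 in Hornik (1991)). *If $\sigma$ is continuous, bounded and non-constant, then networks with one hidden layer are uniformly dense in the continuous functions on any compact subset of a Euclidean space.*

Our networks will not imitate $\Phi$ and $\Psi$. They will implement the following description of the filter.

**Definition 3** (Head-and-window form). *The sequence $(\mu_k)$ has head-and-window form if for every $\delta>0$ there are an integer $\ell$, finitely many continuous functions $H_1,\dots,H_A$, and deterministic indices $\alpha_k\in\{1,\dots,A\}$ such that*

$$\mathbb P\big(|\mu_k-H_{\alpha_k}(y_{1:\ell},\,y_{k-\ell+1:k})|>\delta\big)\le\delta\qquad\text{for all }k\ge\ell .$$

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $\sigma$ be continuous, bounded and non-constant. If $(\mu_k)$ has head-and-window form, then for every $\epsilon>0$ some $\sigma$-RNN satisfies*

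$$\limsup_{k\to\infty}\|\hat x_{k|k}-\mu_k\|<\epsilon.\tag{3}$$

*Proof.* See Appendix A.1. □

This lemma recovers the contractive case for any $R$, because

$$|\mu_k-\Gamma(T_{y_{k-\ell+1:k}}S_0)|\le C_\Gamma L_\ell|S_{k-\ell}-S_0|$$

and $L_\ell\to0$ in that case.

For the lower bounds, fix the input and output dimensions. Let $\mathcal R_P$ be the set of $\sigma$-RNNs with at most $P$ parameters, all in $[-P,P]$. The entries of the initial state count as parameters. Every $\sigma$-RNN belongs to $\mathcal R_P$ for some integer $P$.

**Lemma 2.** *Let $\sigma$ be Lipschitz. There are a constant $C_P$ and sets $\mathcal G_{P,k}\subset\mathcal R_P$ of size at most $e^{C_Pk}$ with the following property. For each member of $\mathcal R_P$, some member of $\mathcal G_{P,k}$ has time-$k$ output within $1/k$ of it on all inputs with $\max_{j\le k}|y_j|\le k$.*

*Proof.* See Appendix A.2. □

Both lemmas use ideas of Siegelmann & Sontag (1994): one real parameter can store an infinite sequence, and only $O(k)$ digits of the parameters matter by time $k$. Abadie et al. (2026) prove related runtime lower bounds for the approximation of functions.

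## 4 THE THRESHOLD FOR UNIVERSALITY IS ONE

Two questions remain once strict contraction is dropped.

1. Can a network succeed when the exact filter does not damp errors?
2. Can it succeed when the exact filter amplifies errors very slowly?

### 4.1 WITH OBSERVATION NOISE, BOUNDED AMPLIFICATION IS ENOUGH

The proof combines two lemmas. The first uses optimality and noise, and needs no bound on $L_n$. It says that the optimal estimate barely changes when a typical block of observations is overwritten.

**Lemma 3** (Overwriting). *Let Assumptions 1 and 2 hold and let $R$ be positive definite. Let $W$ be a random word of length $n$, independent of the system, with a bounded and compactly supported density. Put*

$$\mu_k^{j,W}=\Gamma\big(T_{y_{j+n+1:k}}T_WS_j\big),\qquad \mathcal J_{k,M}=\{k-n,k-2n,\dots,k-Mn\}.$$

*Then for every $\delta>0$,*

$$\lim_{M\to\infty}\ \sup_{k\ge Mn}\ \frac1M\sum_{j\in\mathcal J_{k,M}}\mathbb P\big(|\mu_k^{j,W}-\mu_k|>\delta\big)=0 .$$

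*Proof.* See Appendix A.3. □

The second uses bounded amplification, and needs neither optimality nor noise. It says that a suitable word steers the statistic close to a point determined by the time and the first observations.

**Lemma 4** (Steering). *Let Assumption 2 hold and let $L:=\sup_{n\ge0}L_n<\infty$. For every $\delta>0$ there are*

- *a finite set $\mathcal W$ of words of a common length $n$, and a finite set $\mathcal Q\subset\mathcal S$,*
- *an integer $a$ and a function $I$ of $Y_a$ with values in a finite set $\mathcal N$,*
- *deterministic maps $q_j:\mathcal N\to\mathcal Q$,*

*such that for every $j\ge0$,*

$$\mathbb P\Big(\min_{\mathbf w\in\mathcal W}|T_{\mathbf w}S_j-q_j(I)|>3L^2\delta\Big)\le3\delta.\tag{4}$$

*Proof.* See Appendix A.4. □

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $R$ be positive definite. Suppose $\sup_nL_n<\infty$, which holds in particular when $C_\Psi C_\Phi\le1$. Then $(\mu_k)$ has head-and-window form. Consequently, for every continuous, bounded, non-constant $\sigma$ and every $\epsilon>0$, some $\sigma$-RNN satisfies (3).*

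*Proof.* Fix $\delta>0$ and apply Lemma 4. For each $\mathbf w\in\mathcal W$, let $W_{\mathbf w}$ be independent of the system and uniform on a small ball around $\mathbf w$. The $S_j$ are tight and $T$ is jointly continuous. We can therefore choose the balls so that

$$\mathbb P\Big(\max_{\mathbf w\in\mathcal W}|T_{W_{\mathbf w}}S_j-T_{\mathbf w}S_j|>\delta\Big)\le\delta\qquad\text{for all }j.\tag{5}$$

Apply Lemma 3 to each $W_{\mathbf w}$ and sum over the finite set $\mathcal W$. This gives an $M$ such that for every $k\ge Mn$, some deterministic $j=j(k)\in\mathcal J_{k,M}$ satisfies

$$\mathbb P\Big(\max_{\mathbf w\in\mathcal W}|\mu_k^{j,W_{\mathbf w}}-\mu_k|>\delta\Big)\le\delta.\tag{6}$$

Both (5) and (6) hold for all words at once, so they apply to the random word that attains the minimum in (4). Hence, with probability at least $1-5\delta$,

$$\big|\mu_k-\Gamma\big(T_{y_{j+n+1:k}}\,q_j(I)\big)\big|\le\delta+C_\Gamma L(1+3L^2)\delta.\tag{7}$$

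By the theorems of Lusin and Tietze, there are continuous functions $\chi_i$ such that, with probability at least $1-\delta$, we have $\chi_i(Y_a)=\mathbb 1_{I=i}$ for all $i\in\mathcal N$. On that event the estimator in (7) equals

$$\sum_{i\in\mathcal N}\chi_i(Y_a)\,\Gamma\big(T_{y_{j+n+1:k}}\,q_j(i)\big).$$

With $\ell=\max(a,Mn)$, this is a continuous function of $(y_{1:\ell},y_{k-\ell+1:k})$. The function depends on $k$ only through $k-j$ and the map $q_j$, and each of these has finitely many possibilities. Since $\delta$ is arbitrary, $(\mu_k)$ has head-and-window form. Lemma 1 completes the proof. □

Theorem 2 requires neither stationarity nor forgetting. Its hypothesis is uniform over words, so it does not contain the average contraction theorem of Bishop & Bonilla (2023), nor is it contained in that theorem.

The network stores the schedule $(\alpha_k)$ in one exact real number, and some exact parameter is unavoidable. Take $x_k=e^{\mathrm ik\vartheta}\in\mathbb C$ and $h=0$, so that $S_k=x_k$ and $C_\Psi C_\Phi=1$. For two different frequencies, the squared distance between the signals has time average $2$. A network therefore achieves $\epsilon=1/2$ for at most one frequency, and no countable family of networks suffices.

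### 4.2 UNIVERSALITY FAILS IMMEDIATELY ABOVE ONE

A counterexample must carry far more than $O(k)$ bits of structure by time $k$. It must also have an exact finite dimensional posterior whose update is nearly nonexpansive, uniformly in $y$. We first construct the system.

**The dynamics.** Consider a machine with registers $\xi\in[0,1]$ and $u\in[-1,1]$, both initially zero, and seven instructions:

| number | 0 | 1 | 2 | 3 (emit) | 4 (clear) | 5 | 6 |
|---|---|---|---|---|---|---|---|
| action | wait | $\xi\leftarrow\frac\xi2$ | $\xi\leftarrow\frac{\xi+1}2$ | $\xi\leftarrow0$ | $\xi\leftarrow0$ | $u\leftarrow u+\xi$ | $u\leftarrow u-\xi$ |

Given a random program $(i_k)_{k\ge0}$ that keeps the registers in range, let $(\xi_k,u_k)$ be their contents before $i_k$ is executed. With an independent fair sign $\varsigma$, put

$$\pi_k=1+\sum_{j\ge0}2i_{k+j}13^{-j-1},\qquad x_k=(\varsigma\pi_k,\ \varsigma\xi_k,\ u_k),\qquad y_k=\xi_k\mathbb 1_{i_k=3}+v_k,$$

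where $v_k\sim\mathcal N(0,1)$.

Since $13(\pi_k-1)\in[2i_k,2i_k+1]$, the pair $(\varsigma,i_k)$ places $x_k$ in one of fourteen disjoint compact boxes. On each box, $x_{k+1}$ and $y_k-v_k$ are fixed affine functions of $x_k$. These extend to smooth, compactly supported maps $f$ and $h$. We obtain a system (1) with $g=0$ and $R=1$, in which the program only specifies the law of $x_0$. The sign is not observed, so

$$\mu_k=(0,0,o_k),\qquad o_k:=\mathbb E[u_k|Y_k].$$

**The emission laws.** Let $N$ be a power of two and let $\varphi$ be the standard normal density. For $t\in\{0,\dots,N-1\}$, define the probability density

$$\varphi_t(y)=\kappa_t\,\varphi(y)\,(1+e^{y/N})^{N-1}\,r(y)^t,\qquad r(y)=\frac{1+2e^{y/N}}{1+e^{y/N}}\in(1,2).\tag{8}$$

The ratio $\varphi_t/\varphi$ is a polynomial of degree $N-1$ in $e^{y/N}$ with positive coefficients, and $\varphi(y)e^{jy/N}$ is proportional to $\varphi(y-j/N)$. Hence $\varphi_t$ is the density of $\xi+v$, where $\xi$ has some law $\nu_t$ on $\{0,\frac1N,\dots,\frac{N-1}N\}$.

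Exponential families are the classical source of finite dimensional filters (Sawitzki (1981)). The family (8) arises from additive Gaussian noise and yet has a *bounded* sufficient statistic, $\log r$. This will give Lipschitz bounds that are uniform in $y$.

**The program.** Given $\gamma>0$, fix an integer $p\ge8$ with $7/p\le\gamma$, and let $d=2p$. For each sufficiently large power of two $N$, *epoch $N$* consists of the times $N^p\le k<(2N)^p$. The machine waits until the first epoch.

Epoch $N$ has a deterministic table $b_N:\{0,\dots,N-1\}^d\to\{\pm1\}$ and a uniformly random address $\theta$ in its domain. Different epochs are independent. Within an epoch, the machine follows a deterministic timetable.

1. During the first $N^{p-1}$ steps it emits, for each $i\le d$, a total of $N^3$ numbers with law $\nu_{\theta_i}$. These are all conditionally independent given $\theta$. Each is loaded in $\log_2N$ steps by instructions 1 and 2. The machine then loads $\xi=N^{1-p}$ and waits. For large $N$ there is enough time.
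2. In each of the next $N^{p-1}$ steps it adds $b_N(\theta)\xi$ to $u$.
3. It waits until $N^{p-1}+1$ steps remain. It then subtracts $b_N(\theta)\xi$ from $u$ a total of $N^{p-1}$ times, and clears $\xi$.

Thus $u_k=a_kb_N(\theta)$ in epoch $N$, where $a_k\in[0,1]$ is deterministic and $|a_{k+1}-a_k|\le N^{1-p}$. The set $\mathcal K=\{k:a_k=1\}$ omits $O(N^{p-1})$ times of epoch $N$, so it has density one.

**Lemma 5.** *For all tables and every $\eta>0$, this system satisfies Assumptions 1 and 2 with bounded statistics, linear $\Gamma$, $C_\Psi C_\Phi\le1+\eta$, and $L_n\le1+\eta n^\gamma$ for all $n$.*

*Proof.* See Appendix A.5. □

**Theorem 3.** *Let $f:\mathbb R^3\to\mathbb R^3$ and $h:\mathbb R^3\to\mathbb R$ be the smooth maps above, with $g=0$ and $R=1$. For every Lipschitz $\sigma$ and all $\eta,\gamma>0$, there is a compactly supported law of $x_0$ such that:*

1. *Assumptions 1 and 2 hold, with $C_\Psi C_\Phi\le1+\eta$ and $L_n\le1+\eta n^\gamma$ for all $n$;*
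2. *along a set $\mathcal K$ of density one, $\|\mu_k\|\to1$;*
3. *every $\sigma$-RNN satisfies $\liminf_{k\to\infty,\,k\in\mathcal K}\|\hat x_{k|k}-\mu_k\|\ge1$.*

*Proof.* Claim 1 is Lemma 5.

**Step 1: the optimal filter learns the address.** Let $M_t$ be the mean of $\varphi_t$. Let $y,y'$ be independent with density $\varphi_t$. By (8),

$$M_{t+1}-M_t=\frac{\operatorname{Cov}(y,r(y))}{\mathbb E\,r(y)}\ge\frac14\,\mathbb E\big[(y-y')(r(y)-r(y'))\big].$$

The function $r$ is increasing. On $[-1,1]$ we have $r'\ge1/(6N)$ and $\varphi_t\ge\varphi(2)$. Hence $M_{t+1}-M_t\ge c/N$ for an absolute constant $c>0$.

Each $\varphi_t$ has variance at most $2$. By Chebyshev's inequality, the $d$ sample means, each of $N^3$ observations, identify $\theta$ with error probability $O(d/N)$. It follows that $\|u_k-o_k\|\to0$ along $\mathcal K$. Since $|u_k|=1$ there, claim 2 holds for all tables.

**Step 2: choice of the tables.** We use a counting argument in the style of Shannon (1949). Choose all table entries as independent fair signs. The joint law of the addresses and observations does not depend on this choice.

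Let $k$ lie in epoch $N$. Let $\psi(Y_k)$ be the third output coordinate of a member of $\mathcal G_{P,k}$, clipped to $[-1,1]$. For fixed tables,

$$\mathbb E[\psi(Y_k)u_k]=a_kN^{-d}\sum_tb_N(t)\,\mathbb E[\psi(Y_k)\mid\theta=t].$$

We have $N^d=N^{2p}\ge4^{-p}k^2$. By Hoeffding's inequality, the probability over the tables that this quantity exceeds $k^{-1/4}$ in absolute value for some member of $\mathcal G_{P,k}$ is at most

$$2\exp\big(C_Pk-4^{-p}k^{3/2}/2\big).$$

This is summable in $k$. By the Borel–Cantelli lemma, we can fix tables for which, for every integer $P$, the event occurs for only finitely many $k$.

Now take any $\sigma$-RNN and let $\hat u_k$ be its clipped third output. Since $\mathbb P(\max_{j\le k}|y_j|>k)\to0$, Lemma 2 gives $\mathbb E[\hat u_ko_k]=\mathbb E[\hat u_ku_k]\to0$. Clipping cannot increase the distance to $o_k\in[-1,1]$, so

$$\|\hat x_{k|k}-\mu_k\|^2\ge\|\hat u_k-o_k\|^2\ge\|o_k\|^2-2\,\mathbb E[\hat u_ko_k].$$

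The right side tends to one along $\mathcal K$. □

Along $\mathcal K$, the optimal filter recovers $u_k$ with vanishing error, while no network asymptotically improves on the constant estimate zero. The tables depend on $\sigma$. Since almost every choice works, one choice serves any countable family of Lipschitz activations, such as $\tanh$, the logistic function and ReLU together.

### 4.3 WITHOUT OBSERVATION NOISE, THE ENDPOINT FAILS

**Theorem 4.** *For every Lipschitz $\sigma$ there is a system (1) with $R=0$, Lipschitz $f$, constant $g$ and linear $h$ that satisfies Assumptions 1 and 2 with $C_\Psi=C_\Phi=1$, and for which every $\sigma$-RNN has*

$$\liminf_{k\to\infty}\|\hat x_{k|k}-\mu_k\|\ge1.$$

*Proof.* See Appendix A.6. □

In this example each observation rotates a point on a circle, and every rotation affects the answer permanently. Lemma 3 rules out such behaviour for an optimal filter with nondegenerate noise.

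## 5 CONCLUSION

Under Assumptions 1 and 2, for bounded, non-constant Lipschitz activations, the condition $C_\Psi C_\Phi<1$ can be improved by exactly its endpoint when the observation noise is nondegenerate. It cannot be improved when degenerate noise is allowed. With nondegenerate noise, a bound $L_n=O(n^\gamma)$ with $\gamma\ge0$ guarantees universality if and only if $\gamma=0$. We have not settled the case where $L_n$ is unbounded but grows more slowly than every power of $n$. Theorem 2 also gives no bound on the size of the network.

## REFERENCES

[UF] *Recurrent Neural Networks are Universal Filters.* Manuscript.

V. Abadie, C. Hutter and H. Bölcskei. Recurrent neural networks approximate continuous functions. arXiv:2606.20325, 2026.

L. Addario-Berry, N. Broutin, L. Devroye and G. Lugosi. On combinatorial testing problems. *Annals of Statistics*, 38, 2010.

A. N. Bishop. Universal time-uniform trajectory approximation for random dynamical systems with recurrent neural networks. arXiv:2211.08018, 2022.

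A. N. Bishop and E. V. Bonilla. Recurrent neural networks and universal approximation of Bayesian filters. *AISTATS*, 2023.

X. Chen, Y. Tao, W. Xu and S. S.-T. Yau. Recurrent neural networks are universal approximators with stochastic inputs. *IEEE Transactions on Neural Networks and Learning Systems*, 34, 2023.

L. Grigoryeva and J.-P. Ortega. Echo state networks are universal. *Neural Networks*, 108, 2018.

K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4, 1991.

J. T.-H. Lo. Synthetic approach to optimal filtering. *IEEE Transactions on Neural Networks*, 5, 1994.

S. Park and S. Tu. Short-context prediction in continuous-state dynamical systems. arXiv:2612.21956, 2026.

O. Perron. Über diophantische Approximationen. *Mathematische Annalen*, 83, 1921.

G. Sawitzki. Finite dimensional filter systems in discrete time. *Stochastics*, 5, 1981.

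C. E. Shannon. The synthesis of two-terminal switching circuits. *Bell System Technical Journal*, 28, 1949.

V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.

H. T. Siegelmann and E. D. Sontag. Analog computation via neural networks. *Theoretical Computer Science*, 131, 1994.

R. van Handel. The stability of conditional Markov processes and Markov chains in random environments. *Annals of Probability*, 37, 2009.

R. van Handel. On the exchange of intersection and supremum of σ-fields in filtering theory. *Israel Journal of Mathematics*, 192, 2012.

# A APPENDIX

## A.1 PROOF OF LEMMA 1

**Step 1: reduction.** The variables $|\mu_k|^2$ are uniformly integrable. Choose $r$ so that the projection $\Pi$ onto the ball of radius $r$ satisfies $\sup_k\|\mu_k-\Pi\mu_k\|<\epsilon/2$. Apply Definition 3 with a small $\delta$. It suffices to build a network such that, for $k>\ell$,

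$$|\hat x_{k|k}|\le r+\delta,\qquad \mathbb P\big(|\hat x_{k|k}-\Pi H_{\alpha_k}(y_{1:\ell},y_{k-\ell+1:k})|>2\delta\big)\le\delta.\tag{9}$$

Indeed, (9) gives $\|\hat x_{k|k}-\Pi\mu_k\|^2\le9\delta^2+2\delta(2r+\delta)^2$, which is below $\epsilon^2/4$ for small $\delta$.

**Step 2: an ideal update.** Choose a ball $K$ with $\mathbb P(y_j\notin K)\le\delta/(2\ell)$ for all $j$. Let $0<\kappa<1/(\ell+8)$, to be fixed in Step 4. State errors below are measured coordinatewise. By Theorem 1 there is a network $\beta$ within $\kappa$ of the identity on $K$. Since $\sigma$ is bounded, the coordinates of $\beta$ are bounded on all of $\mathbb R^m$, say by $B$.

Take disjoint nondegenerate closed intervals $J_0,\dots,J_A\subset[0,1]$, and a continuous function $\phi$ that sends the two endpoints of each interval to $-1$ and $2$. Let $\operatorname{st}$ be a continuous nondecreasing function equal to $4\kappa j$ on $[4\kappa j-\kappa,4\kappa j+\kappa]$ for every integer $j$.

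The hidden state consists of a clock $c$, a window $z=(z_1,\dots,z_\ell)\in(\mathbb R^m)^\ell$ and a memory $u\in(\mathbb R^m)^\ell$. The ideal update is

$$c'=\phi(c),\qquad z'=(z_2,\dots,z_\ell,\beta(y)),\qquad u'=\begin{cases}z,&c\in J_0,\\ \operatorname{st}(u),&c\in J_1\cup\dots\cup J_A.\end{cases}$$

Here $\operatorname{st}$ acts coordinatewise, and $u'$ is interpolated continuously for other values of $c$.

**Step 3: the network.** Let $\mathcal B=[0,1]\times[-B-1,B+1]^{2m\ell}$. Take $\tilde\Phi$ to be a coordinatewise approximation of the identity. The first hidden layer of $\tilde\Psi$ computes $\beta(y)$ and another coordinatewise approximation of the state. Its second hidden layer approximates the ideal update, viewed as a continuous function of the state and $\beta(y)$ on a compact set. By Theorem 1, the total error can be made at most $\kappa$ on $\mathcal B\times\mathbb R^m$.

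We use separate neurons for the clock, so that $c'=\tilde\phi(c)$ depends on $c$ alone. Reset $\alpha_\ell=0$ and set $\alpha_k=1$ for $k<\ell$. Each $\tilde\phi(J_\alpha)$ contains $[0,1]$. Hence the nested compact sets

$$\{c:\tilde\phi^j(c)\in J_{\alpha_j}\text{ for all }0\le j\le k\}$$

are nonempty. Start the clock in their intersection, and start $z$ and $u$ at zero.

**Step 4: the errors.** Each interval $[4\kappa j-\kappa,\,4\kappa(j+1)+\kappa]$ is invariant under $\operatorname{st}$ followed by an error of at most $\kappa$. Thus the memory drifts by at most $6\kappa$ before it is written at time $\ell+1$, and by at most $6\kappa$ afterwards. Each window entry incurs at most $\ell$ errors. By induction, the state stays in $\mathcal B$ for every input sequence.

If $k>\ell$ and the entries of $(y_{1:\ell},y_{k-\ell+1:k})$ lie in $K$, then $(u,z)$ is within $(\ell+8)\kappa$ of this vector. This event has probability at least $1-\delta$. Fix $\kappa$ so small that such a perturbation changes each $\Pi H_\alpha$ by at most $\delta$.

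Finally, take a continuous function on $\mathcal B$, of norm at most $r$, that equals $\Pi H_\alpha(u,z)$ when $c\in J_\alpha$ and $\alpha\ge1$. Let $\tilde\Gamma$ approximate it within $\delta$. This gives (9). □

## A.2 PROOF OF LEMMA 2

There are finitely many architectures, so fix one. Let $F_\vartheta(s,y)$ be its one-step map, with parameter vector $\vartheta$. Induction over the layers gives a constant $C=C(P,\sigma)$ such that

$$|F_\vartheta(s,y)|\le C(1+|s|+|y|),$$

$$|F_\vartheta(s,y)-F_{\vartheta'}(s',y)|\le C|s-s'|+C(1+|s|+|y|)|\vartheta-\vartheta'|.$$

The same bounds hold for the readout. On inputs bounded by $k$, the first bound keeps the states below $C_1^k$ up to time $k$. The second then shows that the time-$k$ output is $C_2^k$-Lipschitz in $\vartheta$. A $(C_2^{-k}/k)$-net of the parameter cube has $e^{O(k)}$ points. □

## A.3 PROOF OF LEMMA 3

**Step 1: overwriting barely changes the joint law.** We use the averaged likelihood ratio familiar from the detection of planted sets; see Addario-Berry et al. (2010).

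Let $J$ be uniform on $\mathcal J_{k,M}$ and independent of everything else. Let $\tilde Y$ be $Y_k$ with $y_{J+1:J+n}$ replaced by $W$. Write $X=(x_1,\dots,x_k)$, and let $\nu$ and $\varphi_R$ be the densities of $W$ and $v_1$. The law of $(X,\tilde Y)$ has the following density with respect to the law of $(X,Y_k)$:

$$\bar D=\frac1M\sum_{j\in\mathcal J_{k,M}}D_j,\qquad D_j=\frac{\nu(y_{j+1:j+n})}{\prod_{i=1}^n\varphi_R(y_{j+i}-h(x_{j+i}))}.$$

Given $X$, the $D_j$ are independent with mean one. If $|x_{j+i}|\le r$ for $1\le i\le n$, then $D_j\le C_r$ for a constant that does not depend on $j$, $k$ or $M$, and so $\operatorname{Var}(D_j|X)\le C_r$. For every other block, $\mathbb E(|D_j-1|\mid X)\le2$. Therefore

$$\mathbb E|\bar D-1|\le\sqrt{C_r/M}+2n\,r^{-2}\sup_i\|x_i\|^2 .$$

Letting $M\to\infty$ and then $r\to\infty$ shows that $\mathbb E|\bar D-1|\to0$, uniformly in $k$.

**Step 2: two nearly optimal estimates are close.** Put $\tilde\mu=\mu_k^{J,W}$, the output of the exact filter on $\tilde Y$. We compare it with $\mu_k$ by a version of the spherical scoring rule. Let $e(u)$ be the unit vector $(1,u)/\sqrt{1+|u|^2}$.

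Since $\mathbb E[x_k|Y_k,J,W]=\mu_k$,

$$\mathbb E\big[(1,x_k)\cdot(e(\mu_k)-e(\tilde\mu))\big]=\mathbb E\Big[\sqrt{1+|\mu_k|^2}\,\big(1-e(\mu_k)\cdot e(\tilde\mu)\big)\Big]\ge\tfrac12\|e(\mu_k)-e(\tilde\mu)\|^2 .$$

By Step 1, the left side equals $\mathbb E[(1,x_k)\cdot e(\mu_k)(1-\bar D)]$. Condition on $X$, use $\mathbb E(|1-\bar D|\mid X)\le2$, and apply the Cauchy–Schwarz inequality. This bounds the left side by

$$\|(1,x_k)\|\,\big(2\,\mathbb E|1-\bar D|\big)^{1/2}.$$

Hence $\|e(\mu_k)-e(\tilde\mu)\|\to0$ uniformly in $k$. The $\mu_k$ are tight, and $e$ is a homeomorphism onto an open hemisphere. So $\tilde\mu-\mu_k\to0$ in probability, uniformly in $k$, which is the claim. □

## A.4 PROOF OF LEMMA 4

Choose a closed ball $B\subset\mathcal S$ with $\mathbb P(S_k\notin B)\le\delta$ for all $k$. Choose a finite ordered set $\mathcal N\subset B$ and a Borel rounding map $[\cdot]:B\to\mathcal N$ with $|s-[s]|\le\delta$. For $i\in\mathcal N$ and $t\ge1$, let

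$$E(i,t)=\{s\in\mathcal N:\ |T_{\mathbf w}s-i|\le2L\delta\text{ for some word }\mathbf w\text{ of length }t\}.$$

**Step 1: finitely many words suffice.** Only finitely many distinct sets $E$ arise in this way. For each of them, fix one representation $E=E(i,t)$ and one witnessing word for each element. Append zeros to these words until all of them, for all $E$, have the same length $n$. Let $\mathcal W$ be the resulting set of words.

Let $q(E)$ be the image of $i$ under the word of $n-t$ zeros, and let $\mathcal Q$ consist of these points. Padding multiplies the error by at most $L$, and rounding adds at most $L\delta$. Hence

$$s\in B,\ [s]\in E\quad\Longrightarrow\quad\min_{\mathbf w\in\mathcal W}|T_{\mathbf w}s-q(E)|\le3L^2\delta.\tag{10}$$

**Step 2: one label serves all times.** If $j<k$ and $S_j,S_k\in B$, then the word $y_{j+1:k}$ shows that

$$[S_j]\in E([S_k],k-j).\tag{11}$$

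By a diagonal argument, there are deterministic times $k_1<k_2<\cdots$ such that, for every $i$ and $j$, the set $E(i,k_l-j)$ is constant for all large $l$. Call this set $E_j^i$.

With probability at least $1-\delta$, we have $S_{k_l}\in B$ for infinitely many $l$. On this event, let $I_\infty$ be the first element of $\mathcal N$ that occurs infinitely often as $[S_{k_l}]$. Elsewhere, give $I_\infty$ a fixed value. On the same event, (11) shows that

$$S_j\in B\quad\Longrightarrow\quad[S_j]\in E_j^{I_\infty}\qquad\text{for every }j.$$

**Step 3: the label can be read from the first observations.** The variable $I_\infty$ takes finitely many values and is a measurable function of $(y_1,y_2,\dots)$. By Lévy's zero-one law, there are an integer $a$ and a function $I$ of $Y_a$ with $\mathbb P(I\ne I_\infty)\le\delta$.

Set $q_j(i)=q(E_j^i)$. Outside three events of probability at most $\delta$ each, $S_j\in B$ and $[S_j]\in E_j^I$. Now (10) gives (4). □

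## A.5 PROOF OF LEMMA 5

The signal is bounded and $h$ is smooth, so Assumption 1 holds. Constants in this proof may depend on $p$.

**Step 1: a sufficient statistic.** For $k$ in epoch $N$, define $Z_k\in[0,N^3]^d$ as follows. Its $i$th coordinate is the sum of $\log r(y_j)$ over the emission times $j\le k$ of this epoch that are assigned to $\theta_i$. If $n_{k,i}$ is the deterministic number of such times, then by (8),

$$\mathbb P(\theta=t\mid Y_k)\ \propto\ e^{t\cdot Z_k}\prod_{i\le d}\kappa_{t_i}^{\,n_{k,i}}.$$

The state $x_k$ is a function of $k$, $\varsigma$, $\theta$, the numbers emitted in this epoch at times $\ge k$, and the variables of later epochs. Given $\theta$, the only one of these that depends on $Y_k$ is the number emitted at time $k$, if any, and it does so only through $y_k$. Hence $(k,Z_k,y_k)$ determines $p(x_k|Y_k)$.

After the emissions, $\mathbb E[b_N(\theta)|Y_k]=G_N(Z_k)$, where $G_N:\mathbb R^d\to[-1,1]$ is the corresponding weighted average of the table. Its gradient is the covariance of $b_N(\theta)$ and $\theta$ under these weights, so $|\nabla G_N|\le\sqrt d\,N$.

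Put $z_k=N^{-5}Z_k$, with $z_k=0$ before the first epoch. Then

$$z_{k+1}=F_k(z_k,y_{k+1}),\qquad o_{k+1}=o_k+V_k(z_k).$$

Here $V_k(z)=(a_{k+1}-a_k)G_N(N^5z)$ in epoch $N$, and $V_k=0$ before the first epoch. With $e_i$ denoting the $i$th coordinate vector,

$$F_k(z,y)=\begin{cases}z+N^{-5}\log r(y)\,e_i,&k+1\text{ is an emission time for }\theta_i,\\ z-\operatorname{proj}_{[0,N^{-2}]^d}(z),&k\text{ is the last time of epoch }N,\\ z,&\text{otherwise.}\end{cases}$$

Each $F_k(\cdot,y)$ is 1-Lipschitz. Writing $\epsilon_k=\sup_{z,y}|F_k(z,y)-z|$, we have, in epoch $N$,

$$\sum_{k\in\text{epoch }N}\epsilon_k\le2dN^{-2},\qquad \sup|V_k|\le N^{1-p},\qquad \operatorname{Lip}V_k\le\sqrt d\,N^{7-p}.\tag{12}$$

**Step 2: a nonexpansive clock.** We must remove the explicit dependence on $k$. There exist badly approximable vectors, that is, $\omega\in\mathbb R^p$ with $\inf_{j\ge1}j^{1/p}\max_i\operatorname{dist}(j\omega_i,\mathbb Z)>0$ (Perron (1921)). Let $O$ rotate the coordinates of $\mathbb C^p$ by the angles $2\pi\omega_i$, and let $\mathbf 1=(1,\dots,1)$. Then $|O^j\mathbf 1-\mathbf 1|\ge c_*j^{-1/p}$ for some $c_*>0$.

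On $\mathbb C^p\times\mathbb R$, define

$$A(\zeta,\tau)=\big(O\zeta,\ \tau(1+|\tau|^p)^{-1/p}\big),\qquad c_k=A^k(\mathbf 1,1)=\big(O^k\mathbf 1,(k+1)^{-1/p}\big).$$

The map $A$ is 1-Lipschitz. It preserves $\tau=0$ and otherwise increases $|\tau|^{-p}$ by one.

Let $B_k$ be the open ball around $c_k$ of radius $\rho_k=\rho(k+1)^{-1/p}$. For small enough $\rho>0$,

$$\tfrac12(k+1)\le|\tau|^{-p}\le2(k+1)\ \text{ on }B_k,\qquad |c_{k+j}-c_k|>2\rho_k\ \text{ for }1\le j\le4(k+1).\tag{13}$$

This has three consequences.

- **(a)** The balls are disjoint. If $B_k$ met $B_{k+j}$, the first part of (13) would give $j\le4(k+1)$, contradicting the second part.
- **(b)** If $A^tc\in B_k$ for some point $c$, then $t\le2(k+1)$, because $|\tau|^{-p}\ge t$ after $t$ steps.
- **(c)** Every orbit of $A$ visits $B_k$ at most once. If $c,A^jc\in B_k$ with $j\ge1$, then $j\le2(k+1)$ by (b). Also $|A^jc-c_{k+j}|<\rho_k$, which contradicts (13).

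**Step 3: the autonomous update.** Let $\chi_k(c)=\max(0,1-|c-c_k|/\rho_k)$, and define

$$T_y(c,z,o,s)=\Big(Ac,\ \ z+\sum_k\chi_k(c)\big(F_k(z,y)-z\big),\ \ o+\sum_k\chi_k(c)V_k(z),\ \ \tanh y\Big).$$

The series converge uniformly by (a) and (12), so $T$ is jointly continuous. Starting from $(c_0,0,0,0)$, it generates $(c_k,z_k,o_k,\tanh y_k)$. This vector is bounded, and it is sufficient by Step 1. It also determines $p(x_{k+1}|Y_k)$. We may therefore take $\Phi$ to be the identity, $\Psi=T$, and $\Gamma=(0,0,o)$.

**Step 4: the amplification.** Run two arbitrary initial points on the same word. Denote their clocks at step $t$ by $c(t)$ and $c'(t)$, and the differences between the runs by $\Delta$. First, $|\Delta c(t)|\le|\Delta c(0)|$.

For fixed $c$, the update of $z$ is a convex combination of 1-Lipschitz maps. Thus

$$|\Delta z(t+1)|\le|\Delta z(t)|+\sum_k\epsilon_k\big|\chi_k(c(t))-\chi_k(c'(t))\big|.$$

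By (c), each $k$ contributes for at most two values of $t$, and each contribution is at most $\epsilon_k|\Delta c(0)|/\rho_k$. In epoch $N$ we have $1/\rho_k\le2N/\rho$. Since $N$ runs over powers of two, (12) gives $\sum_k\epsilon_k/\rho_k<\infty$. Hence

$$|\Delta z(t)|\le|\Delta z(0)|+C|\Delta c(0)|.\tag{14}$$

At step $t$, at most two indices $k$ affect $\Delta o$, by (a). They satisfy $k+1\ge(t+1)/3$, by (b). By (12),

$$\operatorname{Lip}V_k+\sup|V_k|/\rho_k\le C(k+1)^{7/p-1}.$$

Summing over $t<n$ and using (14), with a larger $C$, we get

$$|\Delta o(n)|\le|\Delta o(0)|+Cn^{7/p}\big(|\Delta z(0)|+|\Delta c(0)|\big).\tag{15}$$

The last coordinates of the two runs agree after one step.

Now rescale the statistic to $(\lambda^2c,\lambda z,o,s)$ with $\lambda\ge1$. By (14), (15) and the triangle inequality, $L_n\le1+3Cn^{7/p}/\lambda$ in these coordinates. Take $\lambda\ge3C/\eta$. Then $L_n\le1+\eta n^\gamma$, and $C_\Psi C_\Phi=L_1\le1+\eta$. □

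## A.6 PROOF OF THEOREM 4

**Step 1: the system.** Let $\beta:\mathbb R^6\to[0,1]$ be a nonzero smooth function supported in $(0,1)^6$. For tables $b_N:\{0,\dots,N-1\}^6\to\{\pm1\}$, put

$$\alpha(y)=\sum_{N=2,4,8,\dots}N^{-2}\sum_tb_N(t)\,\beta(Ny-t).$$

This function is Lipschitz and $\alpha(0)=0$. Let $\Pi$ be the projection of $\mathbb C$ onto the unit disc. Define $x_k=(\xi_k,\zeta_k)\in\mathbb R^6\times\mathbb C$ by

$$x_0=(0,1),\qquad \xi_k=w_{k-1}\sim\mathcal N(0,I_6),\qquad \zeta_k=e^{\mathrm i\alpha(\xi_{k-1})}\Pi\zeta_{k-1},\qquad y_k=\xi_k .$$

Then $\zeta_k=\exp\big(\mathrm i\sum_{1\le j<k}\alpha(y_j)\big)$ and $\mu_k=x_k$. Take $S_k=(\xi_k,\zeta_{k+1})$, let $\Phi$ be the identity, and set

$$\Psi\big((\xi,\zeta),y\big)=(y,e^{\mathrm i\alpha(y)}\zeta),\qquad \Gamma(\xi,\zeta)=(\xi,e^{-\mathrm i\alpha(\xi)}\Pi\zeta).$$

Assumptions 1 and 2 hold, and $C_\Psi=C_\Phi=1$.

**Step 2: distant tables give nearly orthogonal targets.** Let $N^5\le k<(2N)^5$, and freeze every table except $b_N$. Take two choices of $b_N$ that differ in at least $N^6/4$ entries, with corresponding functions $\alpha,\alpha'$ and targets $\zeta_k,\zeta_k'$.

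The variable $U=(\alpha-\alpha')(y_1)$ satisfies $|U|\le1/2$, $\mathbb EU^2\ge cN^{-4}$ and $\mathbb P(U\ne0)\le1/2$. The last bound gives $\operatorname{Var}U\ge\frac12\mathbb EU^2$. For an independent copy $U'$,

$$|\mathbb Ee^{\mathrm iU}|^2=\mathbb E\cos(U-U')\le1-\tfrac12\operatorname{Var}U.$$

Consequently $|\mathbb E\,\zeta_k\overline{\zeta_k'}|=|\mathbb Ee^{\mathrm iU}|^{k-1}\le e^{-c'N}$. For a fixed $\epsilon>0$ and large $k$, this is at most $\epsilon^2/2$.

**Step 3: counting.** Fix a function $\psi(Y_k)$ with $|\psi|\le1$. Call $b_N$ *bad* if $\operatorname{Re}\mathbb E[\bar\psi\zeta_k]>\epsilon$. If $J$ bad tables are pairwise at Hamming distance at least $N^6/4$, then the Cauchy–Schwarz inequality gives

$$J^2\epsilon^2\le J+J^2\epsilon^2/2,$$

so $J\le2/\epsilon^2$. The bad tables are therefore covered by at most $2/\epsilon^2$ Hamming balls of radius $N^6/4$.

Choose all entries as independent fair signs. By Hoeffding's inequality, each such ball has probability at most $e^{-N^6/8}$. Let $\psi$ range over the $\mathbb C$-components of the outputs of $\mathcal G_{P,k}$, composed with $\Pi$. The probability that $b_N$ is bad for one of them is at most

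$$2\epsilon^{-2}\exp\big(C_Pk-(k/32)^{6/5}/8\big),$$

which is summable in $k$.

Apply the Borel–Cantelli lemma for all integers $P$ and all rational $\epsilon>0$, and then apply Lemma 2. We obtain tables for which the $\mathbb C$-component $\hat\zeta_k$ of the output of every $\sigma$-RNN satisfies $\limsup_k\operatorname{Re}\mathbb E[\overline{\Pi\hat\zeta_k}\,\zeta_k]\le0$. The theorem now follows from

$$\|\hat x_{k|k}-\mu_k\|^2\ge\|\Pi\hat\zeta_k-\zeta_k\|^2\ge1-2\operatorname{Re}\mathbb E\big[\overline{\Pi\hat\zeta_k}\,\zeta_k\big].\qquad\square$$
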